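# LARGE DEVIATIONS OF KERNEL DENSITY ESTIMATOR FOR LINEAR PROCESS WITH POLYNOMIALLY DECAYING COEFFICIENTS: THE I.I.D. RATE AND A PHASE TRANSITION CAUSED BY ATOMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel density estimator for a linear process $X_t=\sum_{r\ge0}a_rZ_{t-r}$ with i.i.d. square integrable innovations and coefficients of exact order $r^{-\alpha}$, $\alpha>1$. The kernel has compact support and peaks at zero. The innovations need not have a density. We prove that the estimator obeys the large deviation principle of the independent case, at all points and for all bandwidths with $b_n\to0$ and $nb_n\to\infty$, if and only if $Z_0$ has no atoms and $E\exp(c|Z_0|^{1/\alpha})<\infty$ for some $c>0$. For arbitrary bounded innovations, $\alpha>2$ and $nb_n^{\alpha/(\alpha-1)}\to\infty$, we find the rate function at every point $x$ of positive density. It equals the i.i.d. rate up to a critical level, possibly infinite, and is affine beyond it. The slope is determined by the exact returns of the process to $x$. For some processes with an infinitely differentiable marginal density the critical level is finite at every such point.

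**1. Introduction.** Suppose that we observe $X_1,\dots,X_n$, where

$$X_t=\sum_{r=0}^\infty a_rZ_{t-r} \tag{1.1}$$

and the innovations $(Z_i)_{i\in\mathbf Z}$ are i.i.d. with $EZ_0=0$ and $0<EZ_0^2<\infty$. The marginal density $f$ is estimated by

$$f_n(x)=\frac1{nb_n}\sum_{t=1}^nK\Big(\frac{x-X_t}{b_n}\Big). \tag{1.2}$$

We call a bandwidth sequence *admissible* if $b_n\to0$ and $nb_n\to\infty$.

A series of papers shows that short-range dependence does not change the normal limit of $f_n$. After Chanda [1] and Hallin and Tran [9], Furmańczyk [6] proved this for all admissible bandwidths when $|a_r|=O(r^{-\alpha})$, $\alpha>2$, and the characteristic function $\phi$ of $Z_0$ satisfies $\int|u\phi(u)|\,du<\infty$. Wu and Mielniczuk [15] required only $\sum|a_r|<\infty$ and a Lipschitz innovation density.

These results do not give the probability of an error of fixed size. For independent data it is governed by a large deviation principle with speed $nb_n$ and rate function

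$$I_x(y)=\sup_{\lambda\in\mathbf R}\{\lambda y-f(x)\psi(\lambda)\},\qquad \psi(\lambda)=\int(e^{\lambda K(v)}-1)\,dv; \tag{1.3}$$

see Louani [13], Gao [7] and Mokkadem et al. [14]. Lei and Wu [12] treat large deviations in $L^1$ for uniformly ergodic Markov processes. For linear processes there are large deviation principles for partial sums (see Ghosh and Samorodnitsky [8]), moderate deviations for smooth functionals under a logarithmic Sobolev inequality (Djellout et al. [4]), and concentration inequalities (Chen and Wu [2]). We know of no large deviation principle for (1.2) with polynomially decaying coefficients, even for smooth innovations.

For coefficients of exact order $r^{-\alpha}$, $\alpha>1$, we determine precisely which innovation laws preserve the rate (1.3). Smoothness plays no part in the answer, but a single atom destroys the principle. For bounded innovations, $\alpha>2$ and bandwidths that are not too small, we also find what replaces it. Above a critical level, the cheapest way to overestimate $f(x)$ is to produce the whole excess in a vanishing fraction of the sample.

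Visits to small balls are known to behave differently at periodic points of dynamical systems (Haydn and Vaienti [10]). There the visits form clusters, which already change the limit law. In our setting typical visits are isolated at every point (Lemma 3.3), and the dependence appears only far out in the upper tail. Our proofs use conditioning on the past and Bernstein's blocks, as in [1] and [6]. Anticoncentration estimates replace the bounds on joint densities used there.

**2. Assumptions and main results.** The letters $C$ and $c$ denote positive constants which may change from line to line.

(A.1) $a_0\ne0$ and, for some $\alpha>1$ and all $j\ge0$,
$$|a_j|\le C(j+1)^{-\alpha},\qquad \sum_{r\ge j}a_r^2\ge c(j+1)^{1-2\alpha}.$$

(A.2) $K$ is a Riemann integrable probability density vanishing outside $[-1,1]$. It is continuous at $0$, and $K(0)=\sup K$.

(A.3) $E\exp(c|Z_0|^{1/\alpha})<\infty$ for some $c>0$.

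(A.4) $Z_0$ is bounded.

Condition (A.1) holds if $|a_r|\asymp(r+1)^{-\alpha}$. It implies that $f$ exists and is infinitely differentiable (Lemma 3.1). By LDP we always mean the large deviation principle with speed $nb_n$, in the sense of [3].

THEOREM 2.1. *Under* (A.1) *and* (A.2) *the following are equivalent.*

(i) *For every admissible bandwidth sequence and all distinct $x_1,\dots,x_s$, the vector $(f_n(x_1),\dots,f_n(x_s))$ satisfies the LDP with rate function $\sum_iI_{x_i}(y_i)$.*

(ii) *Statement* (i) *holds for $s=1$.*

(iii) *The law of $Z_0$ has no atoms and* (A.3) *holds.*

To describe the effect of atoms, write
$$X_{t,d}=\sum_{r<d}a_rZ_{t-r},\qquad R_{t,d}=X_t-X_{t,d}.$$
Let $\tau_d=\sup_yP(X_{0,d}=y)$. By Lemma 3.1, $\tau=\sum_{d\ge1}\tau_d$ is finite. Put $h_0=\log(1+1/\tau)\in(0,\infty]$.

Under (A.4) we use a finer quantity. A *past* is a sequence $\omega=(\omega_i)_{i\le0}$ of points in the support of $Z_0$. Under $P_\omega$ we set $Z_i=\omega_i$ for $i\le0$ and leave $Z_1,Z_2,\dots$ unchanged. Call $t\ge1$ a *return* if $X_t=x$ exactly, and define

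$$\pi_k(x)=\sup_\omega P_\omega(\text{there are at least $k$ returns}),\qquad h(x)=\lim_{k\to\infty}\frac1k\log\frac1{\pi_k(x)}. \tag{2.1}$$

Conditioning at the $k$th return gives $\pi_{k+l}\le\pi_k\pi_l$. Hence the limit exists in $[0,\infty]$ and $\pi_k(x)\ge e^{-kh(x)}$. We shall see that $h(x)\ge h_0$. Finally, for $f(x)>0$ and $0<\theta\le\infty$, put
$$y_x(\theta)=f(x)\,\psi'\big(\theta/K(0)\big)\in(f(x),\infty].$$

THEOREM 2.2. *Assume* (A.1)–(A.3) *and $f(x)>0$. For every admissible bandwidth sequence and all $0<y<f(x)<y'<y_x(h_0)$,*

$$\frac{\log P(f_n(x)\le y)}{nb_n}\to-I_x(y),\qquad \frac{\log P(f_n(x)\ge y')}{nb_n}\to-I_x(y').$$

*Under* (A.4) *the same holds with $h(x)$ in place of $h_0$.*

The level $y_x(h(x))$ is in general the exact end of this range.

THEOREM 2.3. *Assume* (A.1), (A.2), (A.4) *and $f(x)>0$. Suppose that either $\alpha>2$ or the law of $Z_0$ is not purely atomic. If $b_n\to0$ and $nb_n^{\alpha/(\alpha-1)}\to\infty$, then $f_n(x)$ satisfies the LDP with rate function*

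$$J_x(y)=\begin{cases}I_x(y),& y\le y_*,\\[1mm] I_x(y_*)+\dfrac{h(x)}{K(0)}\,(y-y_*),& y>y_*,\end{cases}\qquad y_*=y_x(h(x)). \tag{2.2}$$

For $\alpha>2$ this covers all $b_n\to0$ with $b_n\ge n^{-1/2}$.

PROPOSITION 2.4. *Assume* (A.1) *and* (A.4).

(a) *If $Z_0$ has exactly one atom $z$, of mass $p$, and all $a_r\neq0$, then $h(x)=\log(1/p)$ at $x=z\sum_ra_r$, and $h(x)=\infty$ elsewhere.*

(b) *If the law of $Z_0$ is purely atomic, then $h$ is finite on a dense subset of the support of $X_0$.*

(c) *For every $\alpha>1$ there is a process satisfying* (A.1), *with finitely valued innovations, such that $h(x)<\infty$ whenever $f(x)>0$.*

For example, let $Z_0$ equal $0$ with probability $p\in(0,1)$ and be uniform on $[-1,1]$ otherwise. Let $a_r=(r+1)^{-\alpha}$ and $K=\mathbf 1_{[-1/2,1/2]}$. Then $J_x=I_x$ for $x\neq0$, whereas
$$J_0(y)=\begin{cases}y\log(y/f(0))-y+f(0),&0\le y\le f(0)/p,\\ y\log(1/p)-f(0)(1/p-1),&y>f(0)/p.\end{cases}$$

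**3. Auxiliary results and proofs.** Conditions (A.1) and (A.2) are in force throughout, and we write $b=b_n$. We use Esseen's inequality [5]: for a random vector $\xi$ in $\mathbf R^k$ and $U>0$,
$$\sup_yP(|\xi-y|_\infty\le1/U)\le C_kU^{-k}\int_{[-U,U]^k}|Ee^{i\langle u,\xi\rangle}|\,du.$$

LEMMA 3.1. *The density $f$ exists, is infinitely differentiable and Lipschitz, and vanishes at infinity. Moreover,*

$$Q_d(b):=\sup_yP(|X_{0,d}-y|\le b)\le C(b+d^{-\alpha}),\qquad b\ge0,\ d\ge1, \tag{3.1}$$

$$\sup_yP(X_{0,d}-X_{0,m}=y)\le C(m/d)^\alpha,\qquad 1\le m<d. \tag{3.2}$$

*If $H$ is Riemann integrable with compact support, then, as $b\to0$ and $bd^\alpha\to\infty$,*

$$\sup_y\Big|\frac1bEH\Big(\frac{y-X_{0,d}}b\Big)-f(y)\int H\Big|\to0. \tag{3.3}$$

Proof. By (A.1) there is an integer $B\ge2$ such that

$$\sum_{j\le r<Bj}a_r^2\ge cj^{1-2\alpha},\qquad \#\{r\in[j,Bj):|a_r|\ge cj^{-\alpha}\}\ge cj,\qquad j\ge1. \tag{3.4}$$

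The second inequality follows from the first and the upper bound on $|a_r|$. We also have $1-|\phi(u)|^2\ge cu^2$ near zero. Applying (3.4) with $j=\lceil C|u|^{1/\alpha}\rceil$ and $C$ large, we find $c_0>0$ such that

$$\sum_{m\le r<d}\big(1-|\phi(a_ru)|^2\big)\ge c|u|^{1/\alpha}\quad\text{if }\max(1,m^\alpha)\le|u|\le c_0d^\alpha. \tag{3.5}$$

Recall that $|\phi|\le\exp(-(1-|\phi|^2)/2)$. The case $m=0$, $d=\infty$ gives the assertions on $f$ by Fourier inversion. Esseen's inequality gives (3.1) with $U=\min(1/b,c_0d^\alpha)$, and (3.2) with $U=c_0d^\alpha$.

Let $\xi$ be independent of the innovations, with $E|\xi|<\infty$ and characteristic function supported in $[-c_0,c_0]$. By (3.5) and dominated convergence, the density $\tilde f_d$ of $X_{0,d}+d^{-\alpha}\xi$ tends to $f$ uniformly. Apply (3.1), conditionally on $\xi$, at the two endpoints of an interval $D$. This gives
$$\Big|P(X_{0,d}\in D)-\int_Df\Big|\le Cd^{-\alpha}+|D|\,\|\tilde f_d-f\|_\infty.$$
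Thus (3.3) holds for step functions. The general case follows by enclosing $H$ between two step functions. ∎

LEMMA 3.2. *For fixed $j\ge1$, as $b\to0$ and $bd^\alpha\to\infty$,*
$$\sup_{y,y'}P\big(|X_{0,d}-y|\le b,\ |X_{j,d+j}-y'|\le b\big)=o(b).$$

Proof. Put
$$\rho_d(u,v)=\Big(\sum_{r<d}\big(1-|\phi(ua_r+va_{r+j})|^2\big)\Big)^{1/2},\qquad\rho=\rho_\infty.$$
Since $1-|\phi(u)|^2=2E\sin^2(u(Z_0-Z_1)/2)$, these functions are even and subadditive on $\mathbf R^2$. Moreover $\rho_d\le\rho\le C(|u|+|v|)$, and $\rho_d\to\rho$ locally uniformly. By (3.5), $\rho(u,0)\to\infty$ as $|u|\to\infty$.

We first show that for every $L$ the set $W_L=\{v:\rho(u,v)\le L\text{ for some }u\}$ satisfies

$$|W_L\cap[-H,H]|=o(H),\qquad H\to\infty. \tag{3.6}$$

Otherwise the number of pairwise disjoint translates of $W_L$ is bounded. A maximal family of such translates shows that $\mathbf R=F+W_L-W_L$ with $F$ finite. So there is a function $u(v)$ for which $\rho(u(v),v)$ is bounded on $\mathbf R$.

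By subadditivity and the growth of $\rho(\cdot,0)$, the function $u$ is locally bounded and $u(v+v')-u(v)-u(v')$ is bounded. Hence $\lim_k2^{-k}u(2^kv)$ exists, is additive, and stays within a bounded distance of $u(v)$; this is Hyers' argument [11]. Being locally bounded, the limit equals $\vartheta v$ for some $\vartheta$. Thus $\rho(\vartheta v,v)$ is bounded.

For each $w\ne0$ the mean value of $1-|\phi(wv)|^2$ over $v\in\mathbf R$ is $P(Z_0\ne Z_1)>0$. It follows that $\vartheta a_r+a_{r+j}=0$ for all but finitely many $r$. As $a_r\to0$, the coefficients then decay at least geometrically, contrary to (A.1). This proves (3.6).

For $|v|\le1/b$ let $u_v$ minimize $\rho_d(\cdot,v)$ on $[-1/b,1/b]$, and let $M(v)$ be the minimum. For $|u|\le1/b$ we have both $M(v)\le\rho_d(u,v)$ and $\rho_d(u-u_v,0)\le2\rho_d(u,v)$. By Esseen's inequality and (3.5), the probability in the lemma is at most
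$$Cb^2\iint_{[-1/b,1/b]^2}e^{-M(v)^2/4-\rho_d(u-u_v,0)^2/16}\,du\,dv\le Cb^2\int_{-1/b}^{1/b}e^{-M(v)^2/4}\,dv.$$
It remains to show that $V_L=\{v:M(v)\le L\}$ has measure $o(1/b)$ for every $L$.

Fix $H$, and let $v,v'\in V_L$ with $|v-v'|\le H$. Then $\rho_d(u_v-u_{v'},v-v')\le2L$, so $\rho_d(u_v-u_{v'},0)\le2L+CH$. By (3.5), $|u_v-u_{v'}|$ is bounded in terms of $L$ and $H$. Locally uniform convergence now gives $v-v'\in W_{2L+1}$ for large $d$. Thus each interval of length $H$ meets $V_L$ in measure at most $|W_{2L+1}\cap[-H,H]|$. Letting $H\to\infty$ and using (3.6) completes the proof. ∎

Fix distinct points $x_1,\dots,x_s$. Call $t$ a *visit* if $|X_t-x_i|\le b$ for some $i$, and let $N(D)$ be the number of visits in a set $D$. Put $\mathcal F_t=\sigma(Z_i:i\le t)$. Choose $1/\alpha<\gamma<\gamma'<1$ and set $q=\lceil b^{-\gamma}\rceil$, $\ell=\lceil b^{-\gamma'}\rceil$. Then
$$bq^\alpha\to\infty,\qquad q/\ell\to0,\qquad\ell b\to0.$$
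In the next two lemmas $\theta_*$ denotes either $\log(1+1/(s\tau))$ or, if (A.4) holds and $s=1$, the number $h(x_1)$. All bounds on conditional expectations are uniform in the conditioning variables.

LEMMA 3.3. *Let $0\le\theta<\theta_*$ and $N=N((q,2\ell])$. Then, as $b\to0$,*
$$E\big(e^{\theta N}\mathbf 1\{N\ge1\}\mid\mathcal F_0\big)\le C\ell b,\qquad E\big(e^{\theta N}\mathbf 1\{N\ge2\}\mid\mathcal F_0\big)=o(\ell b).$$

Proof. Let $N_0=N((0,2\ell])$. We first prove that, for small $b$,

$$E(e^{\theta N_0}\mid\mathcal F_0)\le C. \tag{3.7}$$

Successive conditioning gives
$$E(e^{\theta N_0}\mid\mathcal F_0)=\sum_{k\ge0}(e^\theta-1)^kE\Big(\binom{N_0}k\Bigm|\mathcal F_0\Big)\le\sum_{k\ge0}\Big((e^\theta-1)s\sum_{d=1}^{2\ell}Q_d(b)\Big)^k.$$
Since $Q_d(b)\downarrow\tau_d$, (3.1) shows that the inner sum tends to $\tau$. This proves (3.7) for the first choice of $\theta_*$. The same computation for returns, with no time limit, gives $h(x)\ge h_0$.

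For the second choice, write $x=x_1$. We claim that for every $k$

$$\limsup_{b\to0}\ \sup_\omega P_\omega(N_0\ge k)\le\pi_k(x). \tag{3.8}$$

By (3.1), the probability of a visit in $(J,2\ell]$ is at most $C(\ell b+J^{1-\alpha})$. So it suffices to consider visits in $[1,J]$ with $J$ fixed. The space of pasts is compact, and $X_t=X_{t,t}+R_{t,t}(\omega)$ with $R_{t,t}$ continuous in $\omega$. Let $b\to0$ along a sequence, and let the corresponding pasts converge to $\omega$. If a realization of $Z_1,\dots,Z_J$ gives at least $k$ visits infinitely often along this sequence, then it gives at least $k$ returns with the past $\omega$. Fatou's lemma yields (3.8).

Take $\theta<\theta'<h(x)$ and $k$ with $\pi_k(x)<e^{-\theta'k}$. Conditioning at every $k$th visit, we obtain $P_\omega(N_0\ge jk)\le e^{-\theta'jk}$ for small $b$ and all $j,\omega$. This gives (3.7) again.

By (3.1), each $t>q$ is a visit with conditional probability at most $Cb$. Conditioning at the first visit after $q$ and using (3.7), we get the first assertion of the lemma.

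Next we count pairs of visits. We use Lemma 3.2 for distances at most $J$, and (3.1) twice for larger distances. This gives
$$P(N\ge2\mid\mathcal F_0)\le o(\ell b)+C\ell b\,(\ell b+J^{1-\alpha})$$
for every fixed $J$, so the left side is $o(\ell b)$. Hölder's inequality and the first assertion, applied with a slightly larger $\theta$, give the second assertion. ∎

LEMMA 3.4. *Assume* (A.3), *and let $\lambda\in\mathbf R^s$ satisfy $K(0)\max_i\lambda_i<\theta_*$. Then, as $b\to0$ and $nb\to\infty$,*
$$\frac1{nb}\log E\exp\Big(nb\sum_i\lambda_if_n(x_i)\Big)\to\Lambda(\lambda):=\sum_if(x_i)\psi(\lambda_i).$$

Proof. Put $g_t=\sum_i\lambda_iK((x_i-X_t)/b)$ and $S(D)=\sum_{t\in D}g_t$. We must estimate $Ee^{S([1,n])}$. Divide the time axis into small blocks $A_j=((j-1)\ell,(j-1)\ell+q]$ and large blocks $B_j=((j-1)\ell+q,j\ell]$. Note that $\ell=o(n)$.

*One block.* Let $D\subset B_j$. The variable $e^{S(D)}-1-\sum_{t\in D}(e^{g_t}-1)$ vanishes when $N(D)\le1$. Its absolute value is at most $Ce^{\theta N(D)}$ for some $\theta\in(0,\theta_*)$. For small $b$ the windows around the $x_i$ are disjoint. So Lemma 3.3 and (3.3) give
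$$E(e^{S(D)}\mid\mathcal F_{(j-1)\ell})=1+b\sum_{t\in D}\sum_i\psi(\lambda_i)f(x_i-R_{t,t-(j-1)\ell})+o(\ell b).$$
The logarithm of this expression is $O(\ell b)$. Since $f$ is bounded and Lipschitz,

$$\big|\log E(e^{S(D)}\mid\mathcal F_{(j-1)\ell})-|D|\,b\Lambda(\lambda)\big|\le o(\ell b)+Cb\sum_{t\in D}\Delta_t, \tag{3.9}$$

where $|D|$ is the cardinality of $D$ and $\Delta_t=\sum_{r\ge q}\min(|a_rZ_{t-r}|,1)$.

*The remote past.* Write $\Delta=\sum_{t=1}^n\Delta_t=\sum_uw_u(Z_u)$. Here $0\le w_u\le w$ and $\sum_uw_u=nw$, where
$$w(z)=\sum_{r\ge q}\min(|a_rz|,1)\le C|z|^{1/\alpha}.$$
Also $w(z)\to0$ as $q\to\infty$. Independence, (A.3) and dominated convergence give, for a small fixed $c_1>0$,

$$\log Ee^{c_1\Delta}\le\sum_uE\big(e^{c_1w_u(Z_0)}-1\big)\le c_1nE\big(w(Z_0)e^{c_1w(Z_0)}\big)=o(n). \tag{3.10}$$

By Jensen's inequality, $\log Ee^{Cb\Delta}=o(nb)$ for every fixed $C$.

*Upper bound.* When $\theta_*<\infty$, Hölder's inequality with a large exponent is not available for discarding the small blocks. We average over their position instead. For $0\le u<\ell$ let $T_u=[1,n]\cap\bigcup_{j\in\mathbf Z}(B_j+u)$. Then $|T_u|\sim n$, and every $t\in[1,n]$ lies in exactly $\ell-q$ of these sets. By convexity,
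$$Ee^{S([1,n])}\le\max_uE\exp\Big(\frac\ell{\ell-q}S(T_u)\Big).$$
Fix $\beta>1$ such that $\beta\lambda$ satisfies the hypothesis of the lemma. Let $L$ be the sum, over the blocks of $T_u$, of the conditional logarithms in (3.9), shifted by $u$ and formed with $\beta\lambda$. Then $Ee^{\beta S(T_u)-L}=1$. Put $\kappa=\ell/((\ell-q)\beta)$, which tends to $1/\beta$. Hölder's inequality, (3.9) and (3.10) give, uniformly in $u$,
$$Ee^{\kappa\beta S(T_u)}\le\big(Ee^{\kappa L/(1-\kappa)}\big)^{1-\kappa}\le\exp\big(nb\,\Lambda(\beta\lambda)/\beta+o(nb)\big).$$
Letting $\beta\downarrow1$ proves the upper bound.

*Lower bound.* Now put $U_j=S(B_j\cap[1,n])$ and $L_j=\log E(e^{U_j}\mid\mathcal F_{(j-1)\ell})$. Let $\tilde P$ be the probability measure with density $\exp\sum_j(U_j-L_j)$ with respect to $P$. By Jensen's inequality,

$$\log Ee^{S([1,n])}\ge\tilde E\sum_jL_j-C\sum_{j=1}^{\lceil n/\ell\rceil}\tilde EN(A_j). \tag{3.11}$$

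We have $|L_j|\le C\ell b$, and $\tilde E|U_j|\le C\ell b$ by Lemma 3.3. The entropy inequality and (3.10) therefore give
$$c_1\tilde E\Delta\le\tilde E\log\frac{d\tilde P}{dP}+\log Ee^{c_1\Delta}\le Cnb+o(n)=o(n).$$
By (3.9), the first term on the right of (3.11) is $nb\Lambda(\lambda)+o(nb)$.

For the second term, let $N=N(B_{j-1}\cup A_j\cup B_j)$. Separating the cases $N\le1$ and $N\ge2$, we obtain from (3.1) and Lemma 3.3
$$\tilde E\big(N(A_j)\mid\mathcal F_{(j-2)\ell}\big)\le CE\big(N(A_j)e^{U_{j-1}+U_j}\mid\mathcal F_{(j-2)\ell}\big)\le Cqb+o(\ell b).$$
Hence the second term is $o(nb)$. ∎

The next lemma produces the affine part of (2.2). The difficulty is that (2.1) puts no limit on the time which the returns may take.

LEMMA 3.5. *Let the assumptions of Theorem* 2.3 *hold with $h=h(x)<\infty$. Fix $w>0$ and $\varepsilon\in(0,1)$. There are integers $n_1=o(n)$ and events $G_n\in\sigma(Z_1,\dots,Z_{n_1})$ such that*
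$$\liminf\frac{\log P(G_n)}{nb}\ge-(1+\varepsilon)hw$$
*and, on $G_n$, at least $(1-\varepsilon)wnb$ times $t\in[1,n_1]$ satisfy $|X_t-x|\le\varepsilon b$.*

Proof. Let $k=\lceil wnb\rceil$. Choose $m=\lceil Cb^{-1/(\alpha-1)}\rceil$ so that $|R_{t,m}|\le\varepsilon b/2$ for all possible values of the innovations. The bandwidth condition gives $m=o(k)$.

Call $t\ge m$ *marked* if $|X_{t,m}-x|\le\varepsilon b/2$. This property involves only innovations with positive indices. Whatever the past, every return at a time $t\ge m$ is marked, and every marked time satisfies $|X_t-x|\le\varepsilon b$. Let $N'$ be the number of marked times up to $n_1$, and take $G_n=\{N'\ge(1-\varepsilon)k\}$.

Let $\mathcal N$ be the number of returns at times $t\ge m$. Since $\pi_{k+m}(x)\ge e^{-h(k+m)}$, there is a past $\omega$ with

$$P_\omega(\mathcal N\ge k)\ge\tfrac12e^{-h(k+m)}. \tag{3.12}$$

Suppose first that the law of $Z_0$ is not purely atomic. A given value of $X_{0,d}$ has probability zero on the event that an innovation with a nonzero coefficient falls outside the set of atoms. So (3.4) gives $\tau_d\le Ce^{-cd}$. For $n_1=\lceil Ck\rceil$ with $C$ large, the probability of a return after $n_1$ is less than half the right side of (3.12). Hence $P(N'\ge k)\ge\frac14e^{-h(k+m)}$, as required.

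Suppose now that $\alpha>2$, so that $mb\to0$. Consider times $m\le t_1<\dots<t_i$, with gaps $d_j=t_j-t_{j-1}$ and $t_0=0$. If $d_j>m$, the innovations with indices in $(t_{j-1},t_j-m]$ do not affect whether any of $t_1,\dots,t_i$ is marked. Nor do they affect $X_{t_1},\dots,X_{t_{j-1}}$. Integrating out these groups of innovations, starting from the last, and using (3.2), we get
$$P_\omega(t_1,\dots,t_i\text{ are returns})\le P(t_1,\dots,t_i\text{ are marked})\prod_{j:\,d_j>m}C(m/d_j)^\alpha.$$
The probability on the right depends on the gaps only through the numbers $\min(d_j,m)$. Moreover $\sum_{d>m}C(m/d)^\alpha\le C_1m$ for some integer $C_1$. Hence the weighted sum over each $d_j>m$ is at most the unweighted sum over $m<d_j\le(C_1+1)m$.

Since $mk=o(n)$, we can choose $n_1=o(n)$ with $n_1\ge(C_1+1)mk$ and $n_1b\to\infty$. Summing over $t_1,\dots,t_i$, we obtain for $i\le k$
$$E\binom{N'}i\ge E_\omega\binom{\mathcal N}i\ge\frac12\binom kie^{-h(k+m)}.$$
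Take $i=\lfloor(1-e^{-h})k\rfloor$ and put $F(\theta)=-(1-e^{-h})\log(e^\theta-1)$, so that $F'(h)=-1$. Stirling's formula gives

$$E\binom{N'}i\ge e^{kF(h)-o(k)}. \tag{3.13}$$

It remains to locate the values of $N'$ which carry this moment. For fixed $\theta>0$, the binomial theorem gives

$$\binom{N'}i\le e^{\theta N'}(e^\theta-1)^{-i}\le Ce^{\theta N'+kF(\theta)}. \tag{3.14}$$

Let $\eta>0$ be small. Lemma 3.4, applied to the kernel $\frac12\mathbf 1_{[-1,1]}$ and sample size $n_1$, shows that $Ee^{(h-\eta^2)N'}\le e^{Cn_1b}=e^{o(k)}$. Use (3.14) with $\theta=h-\eta$ on $\{N'>(1+\varepsilon)k\}$, and with $\theta=h+\eta$ on $\{N'<(1-\varepsilon)k\}$. Each of these events contributes at most
$$\exp\big(k[F(h)-\varepsilon\eta+O(\eta^2)]+o(k)\big)$$
to the expectation in (3.13), which is negligible for small $\eta$. On the remaining event, (3.14) with $\theta=h$ bounds the integrand by $Ce^{(1+\varepsilon)hk+kF(h)}$. Therefore $P(|N'-k|\le\varepsilon k)\ge e^{-(1+\varepsilon)hk-o(k)}$. ∎

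Proof of Theorem 2.1. Under (iii) we have $\tau=0$, so Lemma 3.4 holds for all $\lambda\in\mathbf R^s$. The limit $\Lambda$ is finite and differentiable everywhere. In this situation the Gärtner–Ellis theorem ([3], Theorem 2.3.6) gives the LDP with the Legendre transform of $\Lambda$ as rate function. This is (i), and (i) implies (ii). Assume now (ii).

Suppose that $P(Z_0=z)=p>0$. Take $x=z\sum_ra_r$, $b=1/\log(n+1)$ and $k=\lceil wnb\rceil$, where $w>0$. On the event $\{Z_1=\dots=Z_{2k}=z\}$,
$$\max_{k<t\le2k}|X_t-x|\le C\sum_{i\ge0}(k+i)^{-\alpha}(|z|+|Z_{-i}|).$$
The right side is independent of that event and has mean $O(k^{1-\alpha})=o(b)$. Thus $P(f_n(x)\ge wK(0)/2)\ge p^{2k}/2$ for large $n$. By the LDP,
$$\inf\{I_x(y):y\ge wK(0)/2\}\le2w\log(1/p)\quad\text{for all }w>0.$$
This is impossible, since $I_x(y)/y\to\infty$ as $y\to\infty$. So $Z_0$ has no atoms.

Suppose that (A.3) fails. Then $\liminf_{z\to\infty}z^{-1/\alpha}\log(1/P(|Z_0|\ge z))=0$. Hence, along a subsequence of $n$, there are numbers $z_n$ with
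$$z_n/n^\alpha\to\infty,\qquad v_n:=\log\big(1/P(|Z_0|\ge z_n)\big)=o(n).$$
Take an admissible bandwidth sequence equal to $(v_n/n)^{1/2}$ along this subsequence, so that $v_n=o(nb)$. Let $x$ be a point where $f$ attains its maximum. Using (3.1) for $t\le q$ and (3.3) for $t>q$, we have
$$E(f_n(x)\mid\mathcal F_0)=\frac1n\sum_{q<t\le n}f(x-a_tZ_0-R_{t,t+1})+o(1).$$
Condition on $|Z_0|\ge z_n$. By (3.4), $|a_tZ_0|\to\infty$ uniformly over at least $\delta n$ of these indices, for some $\delta\in(0,1)$. The variables $R_{t,t+1}$ are independent of $Z_0$ and bounded in $L^2$. Since $f$ vanishes at infinity, the conditional mean of $f_n(x)$ is at most $(1-\delta)f(x)+o(1)$. Markov's inequality gives
$$P\big(f_n(x)\le(1-\delta/2)f(x)\big)\ge ce^{-v_n}=e^{-o(nb)}$$
along the subsequence. This contradicts the LDP and proves (iii). ∎

Proof of Theorem 2.2. By Lemma 3.4 with $s=1$, the normalized logarithmic moment generating function of $f_n(x)$ converges to $\Lambda=f(x)\psi$ on $(-\infty,\theta_*/K(0))$. The derivative $\Lambda'$ maps this interval increasingly onto $(0,y_x(\theta_*))$. Chernoff's inequality gives the upper bounds.

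For the lower bounds, fix $\lambda$ in this interval and put $y_1=\Lambda'(\lambda)$. Under the probability measure with density proportional to $e^{\lambda nbf_n(x)}$, Chernoff's inequality shows that $f_n(x)\to y_1$ in probability. Returning to $P$, we get
$$P(|f_n(x)-y_1|<\delta)\ge\exp\big(-nb\,[I_x(y_1)+|\lambda|\delta+o(1)]\big)$$
for every $\delta>0$. The continuity of $I_x$ on $(0,\infty)$ completes the proof. ∎

Proof of Theorem 2.3. The function (2.2) equals $\sup\{\lambda y-f(x)\psi(\lambda):\lambda K(0)<h(x)\}$. It is infinite for $y<0$ and continuous on $[0,\infty)$. It decreases strictly on $[0,f(x)]$ and increases strictly afterwards. So it suffices to prove that both tails of $f_n(x)$ have logarithmic asymptotics given by $J_x$. The lower bound for open sets then follows by taking differences of tails.

In view of Theorem 2.2, only $P(f_n(x)\ge y)$ with $h(x)<\infty$ and $y\ge y_*$ remains. The upper bound follows from Chernoff's inequality and Lemma 3.4.

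For the lower bound, take $y_1\in(f(x),y_*)$ and a small $\varepsilon>0$. Put
$$K_\varepsilon=\inf_{|v|\le\varepsilon}K(v),\qquad w=\frac{y-y_1}{(1-\varepsilon)K_\varepsilon}.$$
Shift the event $G_n$ of Lemma 3.5 so that it depends on $Z_{n-n_1+1},\dots,Z_n$. It is then independent of the event
$$\Big\{\sum_{t=1}^{n-n_1}K\big((x-X_t)/b\big)\ge y_1nb\Big\},$$
and on the intersection of the two events $f_n(x)\ge y$. Since $n-n_1\sim n$, the proof of Theorem 2.2 shows that the second event has probability $\exp(-nb[I_x(y_1)+o(1)])$. Hence
$$\liminf\frac{\log P(f_n(x)\ge y)}{nb}\ge-I_x(y_1)-\frac{1+\varepsilon}{1-\varepsilon}\,\frac{h(x)}{K_\varepsilon}\,(y-y_1).$$
As $\varepsilon\downarrow0$ and $y_1\uparrow y_*$, the right side tends to $-J_x(y)$. ∎

Proof of Proposition 2.4. (a) Almost surely, a return at time $t$ forces $Z_1=\dots=Z_t=z$, and hence $|x-z\sum_ra_r|\le Ct^{1-\alpha}$. If $x\ne z\sum_ra_r$, it follows that $\pi_k(x)=0$ for large $k$. If $x=z\sum_ra_r$, it follows that $\pi_k(x)\le p^k$, and the constant past $z$ gives equality.

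For (b) and (c) we use the following observation. Let $(\omega_i)_{i\in\mathbf Z}$ take finitely many values, all of them atoms. If $\sum_ra_r\omega_{t-r}=x$ on a set of times $t\ge1$ of positive lower density, then $h(x)<\infty$. Indeed, the innovations follow this sequence for $Ck$ steps with probability at least $e^{-C'k}$.

(b) The observation applies to every periodic sequence of atoms. The atoms are dense in the support of $Z_0$ and $\sum|a_r|<\infty$, so the resulting values of $x$ are dense in the support of $X_0$.

(c) Let $M=2^\nu\ge10^\alpha$, and let $Z_0+(M-1)/2$ be uniform on $\{0,\dots,M-1\}$. Put $a_{2r}=(r+1)^{-\alpha}$ for $r\ge0$, and $a_r=M^{-j}$ for $r=2\cdot10^j+1$, $j\ge1$. Let all other coefficients vanish. Then (A.1) holds, and the odd lags contribute to $X_0$ a variable uniform on $[-1/2,1/2]$.

If $f(x)>0$, we can therefore choose periodic values $\omega_{2u}$, $u\in\mathbf Z$, whose contribution $x'$ to $X_0$ satisfies $|x-x'|<1/2$. Write $x-x'+1/2=\sum_{j\ge1}\xi_jM^{-j}$ in base $M$. Let $\xi_{j,1},\dots,\xi_{j,\nu}$ be the binary digits of $\xi_j$, and put
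$$\vartheta_i=5\sum_{j\ge1}\xi_{j,i}10^{-j-1},\qquad i=1,\dots,\nu.$$
The fractional part $\{10^j\vartheta_i\}$ lies in $\xi_{j,i}/2+[0,1/18]$. For $u\in\mathbf Z$ let $\omega_{-2u-1}+(M-1)/2$ be the integer with binary digits $\lfloor2\{u\vartheta_i+1/5\}\rfloor$, $i=1,\dots,\nu$.

Suppose that $v$ is a multiple of the period of $(\omega_{2u})$ and that each $v\vartheta_i$ is at distance less than $1/5$ from an integer. Taking $u=10^j-v$, we see that $\omega_{2v-2\cdot10^j-1}+(M-1)/2=\xi_j$ for every $j$. Hence $\sum_ra_r\omega_{2v-r}=x$. Such $v$ occur with bounded gaps, because rotations of a torus are uniformly recurrent. The observation above gives $h(x)<\infty$. ∎

Remark 1. Suppose that $\int|u\phi(u)|\,du<\infty$, as in [6]. Then the densities of $X_{0,d}$ are uniformly bounded and Lipschitz, and they converge uniformly to $f$. This gives (3.1), (3.3) and Lemma 3.2 directly. For such innovations the implication (iii) ⇒ (i) of Theorem 2.1 therefore holds without the lower bound in (A.1).

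Remark 2. When atoms are present, we have not determined the far upper tail in three cases: unbounded innovations, bandwidths smaller than those of Theorem 2.3, and purely atomic innovations with $\alpha\le2$.

Since $I_x$ grows faster than linearly, Theorems 2.2 and 2.3 also give a pointwise form of Theorem 2.1.

COROLLARY 3.6. *Assume* (A.1) *with $\alpha>2$,* (A.2), (A.4) *and $f(x)>0$. Then $f_n(x)$ satisfies the LDP with the i.i.d. rate function $I_x$ for every admissible bandwidth sequence if and only if $h(x)=\infty$.*
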